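# Learning quantum circuits of $T$-depth two with any number of ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be an unknown $n$-qubit unitary that has a Clifford$+T$ circuit of $T$-depth two. The circuit may use arbitrarily many $T$ gates and arbitrarily many ancillas, which start and end in $|0\rangle$. We show that $U$ can be learned exactly, up to a global phase, from queries to $U$ and $U^\dagger$, in time polynomial in $n$ alone. The algorithm rests on a normal form. Up to Clifford circuits, $U$ is a layer of Hadamard gates alongside a quadratic permutation, placed between two diagonal gates whose phase polynomials have degree at most an absolute constant. We find the hidden Clifford circuits by Bell sampling on eight registers prepared in a Hamming code state. Our degree bounds also show that the Toffoli gate with nine controls has no exact, measurement-free circuit of $T$-depth two, however many ancillas are available. The learned circuit has constant $T$-depth, but not necessarily $T$-depth two, and the exponent in our time bound is large.

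## I. Introduction

Suppose that we can run a quantum circuit, and its inverse, on inputs of our choice. When can we write down an equivalent circuit in polynomial time? For Clifford circuits this is always possible [1], [2], and their output states can be identified by Bell sampling [3]. Since Clifford and $T$ gates together are universal, the question becomes how the difficulty grows as $T$ gates are added.

Lai and Cheng [1] organized this question by *$T$-depth*, the number of stages of parallel $T$ gates. They treated output states of circuits with one stage of $k$ gates, under a rank condition and at a cost of $O(3^kn)$ queries. They left open the case of many $T$ gates, an efficient treatment of arbitrary inputs, and all higher $T$-depths.

States and circuits with $O(\log n)$ $T$ gates are now known to be learnable [4], [5]. Grewal and Liang [6] unified many such results. Their framework includes Low's result [2] on fixed levels of the Clifford hierarchy and, like his, uses inverse queries. Two recent works handle linearly many $T$ gates by finding a hidden tensor product structure in the Choi state. Haug [7] learns circuits of $T$-depth one, and Aguilar, Jerbi, Eisert and Bittel [8] learn typical circuits with up to about $2n$ $T$ gates.

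In circuit synthesis, $T$-depth is usually counted with ancillas allowed [9], and this greatly enlarges the problem. Without ancillas there are $2^{O(n^2)}$ unitaries of $T$-depth two. With ancillas there are at least $2^{\Omega(n^4)}$, and the definition gives no upper bound at all. Ancillas are also unexpectedly powerful. Folkertsma and Speelman [10] showed that polynomially many of them bring every logarithmic-depth reversible circuit down to constant $T$-depth (see also [11, Sec. 1.4]). Hence, if $\mathsf{NC}^1$ contains functions that are pseudorandom against quantum queries, learning is hard at some constant $T$-depth.

We prove that this hardness cannot begin at $T$-depth two, even with unlimited ancillas. An ancilla is *clean* if it starts and ends in $|0\rangle$. Circuits contain no measurements, and the learner has no access to their ancillas.

**Theorem 1 (Learning circuits of $T$-depth two).** Let $U$ be an $n$-qubit unitary that has a circuit of $T$-depth two with any number of clean ancillas. Given queries to $U$ and $U^\dagger$, one can find, with probability at least $1-\delta$ and in time $\mathrm{poly}(n)\log(2/\delta)$, a Clifford$+T$ circuit that implements $U$ exactly up to a global phase. This circuit has $T$-depth $O(1)$ and $\mathrm{poly}(n)$ clean ancillas.

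No rank or genericity condition is needed. Corollary 17 extends the learning algorithm to circuits whose ancillas end in an arbitrary fixed state.

It is not evident that such a unitary even has a description of polynomial length. Our second result supplies one. Write $\zeta=e^{i\pi/4}$, $D_f|x\rangle=\zeta^{f(x)}|x\rangle$ and $\Pi_\pi|x\rangle=|\pi(x)\rangle$. Degrees are defined in Section II-B.

**Theorem 2 (Normal form).** Every $U$ as in Theorem 1 equals, up to a global phase,
$$
C_{\rm out}\,D_{g_2}\,(H^{\otimes k}\otimes\Pi_\pi)\,D_{g_1}\,C_{\rm in}.
$$
Here $C_{\rm in},C_{\rm out}$ are $n$-qubit Clifford circuits, $g_1,g_2:\mathbb F_2^n\to\mathbb Z_8$ have degree at most $17$, and $\pi$ is a permutation of $\mathbb F_2^{n-k}$ such that $\pi$ and $\pi^{-1}$ have degree at most two.

Selinger [9] showed that $THT$ does not have $T$-depth one, even with ancillas. Our method gives a lower bound at the next level. We know of no earlier one that allows unlimited ancillas.

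**Corollary 3.** Suppose that a circuit of $T$-depth two computes a Boolean function with certainty, using any number of ancillas initialized to $|0\rangle$ and leaving arbitrary garbage. Then the function has degree at most $8$ over $\mathbb F_2$. In particular, an exact Toffoli gate with nine controls needs $T$-depth at least three.

The proofs have three ingredients.

1. Each $T$ stage singles out a maximal commuting set of Pauli operators on the data. These two sets, which we call a *frame*, force the shape in Theorem 2 except for the degree of one phase function.
2. That function is an exponential sum over the ancillas. To control it, we choose a Sylow $2$-subgroup of the Clifford symmetries of the subspace reached after the first stage. In a basis that this subgroup permutes, the relevant amplitudes have phases of degree at most four.
3. The Pauli operators that $U$ maps to Clifford operators form a hidden subgroup, which an eight-copy experiment reveals. A frame is then found by linear algebra.

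The second step uses the fact that a $2$-group of Clifford operators permutes a stabilizer basis, an idea that Beigi and Shor [12] applied to the third level of the Clifford hierarchy. The third combines the Clifford invariance of self-dual code states [13] with Fourier sampling for the state hidden subgroup problem [14].

| Target | Queries to | Time |
|---|---|---|
| Clifford circuits [1] | $U$ | $\mathrm{poly}(n)$ |
| $T$-depth one, no ancillas [7] | $U$ | $\mathrm{poly}(n)$ |
| Typical circuits with up to about $2n$ $T$ gates, no ancillas [8] | $U$ | $\mathrm{poly}(n)$ |
| A fixed level of the Clifford hierarchy [2], [6] | $U,U^\dagger$ | $\mathrm{poly}(n)$ |
| **$T$-depth two, any number of clean ancillas (Theorem 1)** | $U,U^\dagger$ | $\mathrm{poly}(n)$ |
| Some constant $T$-depth, $\mathrm{poly}(n)$ ancillas (from [10]) | $U,U^\dagger$ | conditionally hard |

*Table I. Learning $n$-qubit unitaries on arbitrary inputs.*

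Section II fixes notation. Section III proves Theorem 2 and Corollary 3. Section IV shows how to learn a frame, and Section V completes the proof of Theorem 1. Section VI lists what remains open.

## II. Preliminaries

### A. Pauli operators and Clifford gates

We write $A\simeq B$ for equality up to a phase. On $n$ qubits, let $\tau(A)=2^{-n}\operatorname{tr}A$ and $\|A\|_2^2=\tau(A^\dagger A)$.

Hermitian Pauli operators $\sigma_p$ are labeled by $p\in V=\mathbb F_2^{2n}$, with $\sigma_p\sigma_q=(-1)^{\langle p,q\rangle}\sigma_q\sigma_p$. If $\sigma_p\simeq X^aZ^b$, then $a$ is its *$X$ part*, and $\sigma_p$ is *of $Z$ type* if $a=0$. The labels of $Z$ type form a subspace $\mathcal Z$. A subspace $Y$ is *isotropic* if $Y\subseteq Y^\perp$ and *Lagrangian* if $Y=Y^\perp$. We use the standard fact that
$$
L\text{ Lagrangian},\ Y\text{ isotropic}\ \Longrightarrow\ (L\cap Y^\perp)+Y\text{ Lagrangian}.\tag{1}
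$$

A Clifford operator acts on labels by a symplectic linear map. A Clifford circuit that takes a given Lagrangian to $\mathcal Z$ can be found in polynomial time [15]. Let $\mathsf{Cl}_n$ be the finite group generated by $H$, $S$ and CNOT. It contains $\zeta I=(HS)^3$, and hence $TXT^\dagger=\zeta^{-1}SX$.

Clifford$+T$ circuits have entries in $\mathbb Z[\zeta,\frac12]$. **The only elements of modulus one in this ring are the powers of $\zeta$.** Indeed, only one prime of $\mathbb Z[\zeta]$ lies above $2$, so $z\bar z=1$ forces $z$ to be an algebraic integer. All its conjugates have modulus one, so it is a root of unity by Kronecker's theorem.

### B. Phase polynomials

Let $f$ map a binary affine space to an abelian group, and put $\Delta_af(x)=f(x+a)-f(x)$. We say that $\deg f\le d$ if all $(d+1)$-fold differences of $f$ vanish. For maps into $\mathbb F_2^m$ this is the usual degree. A function on an affine subspace extends to the whole space without increasing its degree. We use four standard facts.

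**(F1)** $\deg(f\circ g)\le\deg f\cdot\deg g$ [16].

**(F2)** A function $f:\mathbb F_2^n\to\mathbb Z_8$ of degree at most $d$ is a multilinear polynomial whose monomials have at most $d$ variables. It can be interpolated from the points of Hamming weight at most $d$. If it is not identically zero, it is nonzero on at least a $2^{-d}$ fraction of all points.

**(F3)** For $d\le3$, we have $\deg f\le d$ exactly when $f-f(0)$ is an integer combination of the terms $2^{|s|+2-d}\prod_{i\in s}x_i$ with $1\le|s|\le d$. Thus $D_f$ is a Pauli operator up to a phase exactly when $\deg f\le1$, and a Clifford operator exactly when $\deg f\le2$ [17]. If $\deg f\le3$, then $D_f$ has $T$-depth one with clean ancillas [9].

**(F4)** The amplitudes of a stabilizer state are proportional to $\zeta^{q(x)}$ on an affine subspace and vanish elsewhere, with $\deg q\le2$. The directions of this subspace are the $X$ parts of the stabilizers [18]. By the Choi correspondence, the entries $\langle z|C|y\rangle$ of a Clifford operator have the same form as a function of $(z,y)$. In particular, if $C\in\mathsf{Cl}_n$ preserves $\mathcal Z$, then $C|z\rangle=\zeta^{\theta(z)}|m(z)\rangle$ with $m$ affine and $\deg\theta\le2$.

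### C. Circuits of $T$-depth two

Let $\iota|\psi\rangle=|\psi\rangle|0^{N-n}\rangle$. For $v\in\{0,1\}^N$, let $T^v$ apply $T$ to the qubits selected by $v$.

**Definition 4.** An $n$-qubit unitary $U$ has *$T$-depth two* if, for some $N\ge n$,
$$
BA\,\iota=\iota\,U,\qquad A=T^{v_1}C_1,\quad B=C_3T^{v_2}C_2,\quad C_i\in\mathsf{Cl}_N.
$$

Global phases do not affect queries, so we normalize the target to make this equality exact. The class is closed under tensor products, inverses, complex conjugation and multiplication by elements of $\mathsf{Cl}_n$. By (F3), it does not change if each $T$ stage is replaced by an arbitrary $D_f$ with $\deg f\le3$.

**Example 1.** Every phase gate $(-1)^{f(x)}$ with $f$ of degree four has $T$-depth two. One stage computes all products $x_ix_j$ into ancillas, Clifford gates apply the phase, and a second stage erases the products.

**Example 2.** Let $\deg f_1,\deg f_2\le3$, and let $\pi,\pi^{-1}$ have degree at most two. Then
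$$
U_0=D_{f_2}(H^{\otimes k}\otimes\Pi_\pi)D_{f_1}\tag{2}
$$
has $T$-depth two. On input $|y,x\rangle$, add a register $w$ and apply the phase $f_1(y,x)+4\,w\cdot\pi(x)$ between Hadamard gates on $w$. This writes $\pi(x)$ into the new register. Apply $H^{\otimes k}$ to $y$. A second stage of the same kind applies $f_2$ and erases $x$ using $\pi^{-1}$. Finally, swap the two registers.

## III. Characterizing quantum circuits of $T$-depth two

### A. Frames

We compare the Pauli operators at the two ends of $U$. Put
$$
P_p=\sigma_p,\qquad Q_q=U^\dagger\sigma_qU,
$$
and let $G$ be the group that they generate. Define the subspaces
$$
K_1=\{p:U\sigma_pU^\dagger\text{ is Clifford}\},\qquad K_2=\{q:U^\dagger\sigma_qU\text{ is Clifford}\}.
$$
For $p\in K_1$ and $q\in K_2$ there are linear maps $\alpha_p,\beta_q:V\to V$ such that, for all $r\in V$,
$$
P_pQ_rP_pQ_r\simeq Q_{\alpha_p(r)},\qquad P_rQ_qP_rQ_q\simeq P_{\beta_q(r)}.
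$$
The assignment $p\mapsto1+\alpha_p$ is a homomorphism into the symplectic group, and each $1+\alpha_p$ squares to the identity. Hence
$$
\alpha_{p+p'}=\alpha_p+\alpha_{p'}+\alpha_p\alpha_{p'},\qquad\langle\alpha_p(r),s\rangle=\langle r,\alpha_p(s)\rangle.\tag{3}
$$
In particular, $\alpha_p(V)\subseteq Y$ if and only if $\alpha_p(Y^\perp)=0$. The same statements hold for $\beta$.

**Definition 5.** A pair of subspaces $Y=(Y_1,Y_2)$ with $Y_i\subseteq K_i$ is *closed* if $\alpha_p(V)\subseteq Y_2$ for all $p\in Y_1$ and $\beta_q(V)\subseteq Y_1$ for all $q\in Y_2$. A *frame* is a closed pair of Lagrangians.

Let $E=A\iota$ be the isometry applied by the first stage. We call $\tilde g\in\mathsf{Cl}_N$ a *lift* of an $n$-qubit unitary $g$ if $\tilde gE=Eg$. The unitaries that have lifts form a group $G_E$. It is finite, being a quotient of a subgroup of $\mathsf{Cl}_N$.

**Lemma 6.** If $U$ has $T$-depth two, then $G\subseteq G_E$ and $U$ has a frame.

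*Proof.* Since $E=A\iota=B^\dagger\iota U$, the Clifford operators
$$
\tilde P_p=A(\sigma_p\otimes I)A^\dagger,\qquad\tilde Q_q=B^\dagger(\sigma_q\otimes I)B
$$
are lifts of $P_p$ and $Q_q$.

Let $\sigma$ be an $N$-qubit Pauli operator of $Z$ type. Then $\sigma E=A(C_1^\dagger\sigma C_1)\iota$. Thus $\sigma$ preserves the image of $E$ exactly when the ancilla part of $C_1^\dagger\sigma C_1$ is of $Z$ type. In that case $\sigma$ lifts, up to a phase, the data part $P_p$. The labels $p$ that arise form a Lagrangian $L_1\subseteq V$, by (1) applied to the ancilla $Z$ operators.

In the same way, the operators $C_2^\dagger\sigma C_2$, with $\sigma$ of $Z$ type, that preserve the image of $E$ lift the $Q_q$ with $q$ in a Lagrangian $L_2$.

Take $q\in L_2$, with Pauli lift $\rho$, and any $r\in V$. The operator $\tilde P_r$ is a Pauli operator times a diagonal Clifford operator. So $\tilde P_r\rho\tilde P_r\rho$ is of $Z$ type up to a phase. It preserves the image of $E$, and hence $P_rQ_qP_rQ_q\simeq P_p$ for some $p\in L_1$. This shows that $q\in K_2$ and $\beta_q(V)\subseteq L_1$. The other condition follows by exchanging the two stages. ∎

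The next lemma applies to every frame, including those that do not come from the given circuit.

**Lemma 7.** Let $U$ have $T$-depth two, and fix a frame. There are $C_{\rm in},C_{\rm out}\in\mathsf{Cl}_n$ such that $U'=C_{\rm out}^\dagger UC_{\rm in}^\dagger$ has the form
$$
U'=D_{f_2}(H^{\otimes k}\otimes M)D_{f_1},\qquad M|x\rangle=\zeta^{F(x)}|\pi(x)\rangle.\tag{4}
$$
Here $\deg f_i\le3$, $f_i(0^k,x)=0$, and $\pi,\pi^{-1}$ have degree at most two. Moreover, $M$ has $T$-depth two.

*Proof.* Choose the Clifford circuits so that the frame becomes $(\mathcal Z,\mathcal Z)$. By (3), the Clifford operator $U'^\dagger Z^bU'$ commutes up to sign with every $Z^c$. It therefore equals $X^{a(b)}D_e$, where $a$ is linear and $\deg e\le2$. The same holds for $U'Z^cU'^\dagger$.

In both cases the signs are given by the bilinear form $c\cdot a(b)$. By adding CNOT circuits at both ends, we make this form $\sum_{i\le k}c_ib_i$. Write inputs as $(y,x)$ and outputs as $(y',x')$, with $y,y'\in\mathbb F_2^k$. Then
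$$
U'^\dagger Z_iU'=X_iD_{e_i},\qquad U'Z_iU'^\dagger=X_iD_{e_i'}\qquad(i\le k),\tag{5}
$$
with $e_i,e_i'$ of degree at most two.

For $j>k$, the operator $U'^\dagger Z_jU'$ is diagonal, with signs given by a function of degree at most two. It commutes with each $X_iD_{e_i}$, so this function does not depend on $y$. Thus $U'$ sends inputs with second part $x$ to outputs with second part $\pi(x)$, where $\deg\pi\le2$. By unitarity $\pi$ is a bijection, and by symmetry $\deg\pi^{-1}\le2$.

Put $u(y',y,x)=\langle y',\pi(x)|U'|y,x\rangle$, and let $\mathbf 1_i$ be the $i$th unit vector. Equation (5) gives
$$
\begin{aligned}
u(y',y+\mathbf 1_i,x)&=(-1)^{y_i'}\zeta^{-e_i(y,x)}\,u(y',y,x),\\
u(y'+\mathbf 1_i,0,x)&=\zeta^{e_i'(y',\pi(x))}\,u(y',0,x).
\end{aligned}
$$
Switching on the bits one at a time, we obtain
$$
u(y',y,x)=(-1)^{y\cdot y'}\zeta^{f_1(y,x)+f_2(y',\pi(x))}\,u(0,0,x).
$$
Here $f_1(y,x)=-\sum_iy_i\,e_i(y_1,\dots,y_{i-1},0,\dots,0,x)$, and $f_2$ is built from the $e_i'$ in the same way without the minus sign. Both have degree at most three by (F3). Unitarity gives $|u(0,0,x)|=2^{-k/2}$, so $2^{k/2}u(0,0,x)$ is a power of $\zeta$. This proves (4).

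Finally, let $U_0$ be given by (2), and let $|\Phi_k\rangle$ consist of $k$ Bell pairs shared by the two $y$ registers. The blocks of $U'$ and $U_0$ at $x$ differ only by the factor $\zeta^{F(x)}$. Hence
$$
(U'\otimes U_0^*)\,|\Phi_k\rangle|x\rangle|x\rangle=\zeta^{F(x)}|\Phi_k\rangle|\pi(x)\rangle|\pi(x)\rangle.
$$
The operator on the left has $T$-depth two by Example 2. Clifford gates prepare and erase the Bell pairs and the extra copy, so $M$ has $T$-depth two. ∎

### B. Clifford symmetries of one $T$ stage

It remains to bound the degree of $F$. The amplitudes of a $T$-depth one state can be complicated in a general stabilizer basis. They are simple in any stabilizer basis that the state's own stabilizing operators permute.

**Lemma 8.** Let $|\psi\rangle=D_fC|0^N\rangle$, with $C$ Clifford and $\deg f\le3$. Suppose that the Clifford operators $D_fCZ^bC^\dagger D_f^\dagger$, $b\in\mathbb F_2^N$, all preserve a Lagrangian $L$. Let $C_0$ be a Clifford operator taking $L$ to $\mathcal Z$. Then there are a constant $\kappa$ and a function $\Phi$ of degree at most four such that every nonzero amplitude satisfies
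$$
\langle z|C_0|\psi\rangle=\kappa\,\zeta^{\Phi(z)}.
$$

*Proof.* Let $\Gamma_0$ be the affine support of $C|0^N\rangle$. By (F4), the product $\langle z|C_0|y\rangle\langle y|C|0^N\rangle$ is supported on an affine space $\Gamma$ of pairs $(z,y)$. On $\Gamma$ it is proportional to $\zeta^{q(z,y)}$, with $\deg q\le2$.

Parametrize $\Gamma$ as $(z,y_0(z)+v)$. Here $z$ ranges over an affine space $\Gamma_1$, the map $y_0$ is affine, and $v$ ranges over a fixed subspace $\Gamma_2$. The amplitude vanishes for $z\notin\Gamma_1$. Otherwise it is proportional to
$$
\sum_{v\in\Gamma_2}\zeta^{h(z,v)},\qquad h(z,v)=f(y_0(z)+v)+q(z,y_0(z)+v).
$$

Let $v,v'\in\Gamma_2$. They are directions of the support of $C_0^\dagger|z\rangle$, so they are the $X$ parts of Pauli operators $\ell,\ell'$ with labels in $L$. Let $a$ be a direction of $\Gamma_0$. It is the $X$ part of some $\sigma=CZ^bC^\dagger$, and $D_f\sigma D_f^\dagger=\sigma D_{\Delta_af}$. This operator conjugates $\ell$ to $\ell D_{\Delta_v\Delta_af}$, up to a phase. By hypothesis the result commutes with $\ell'$, as does $\ell$. Therefore
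$$
\Delta_{v'}\Delta_v\Delta_af=0.
$$
It follows that every second difference of $h$ in the variable $v$ is constant on $\Gamma_1\times\Gamma_2$.

Fix $z_*\in\Gamma_1$. The expression
$$
h(z,v)-h(z,0)-h(z_*,v)+h(z_*,0)
$$
is then additive in $v$. In coordinates on $\Gamma_2$, it equals $4\,\lambda(z)\cdot v$ for some binary vector $\lambda(z)$. Since $\deg h\le3$, we have $\deg\lambda\le2$. The amplitude is proportional to
$$
\zeta^{h(z,0)}\sum_v\zeta^{h(z_*,v)}(-1)^{\lambda(z)\cdot v}.
$$
The function $h(z_*,\cdot)$ has degree at most two, so the sum is the amplitude at $\lambda(z)$ of a fixed stabilizer state. By (F4), it is either zero or a fixed constant times $\zeta^{q'(\lambda(z))}$, with $\deg q'\le2$. Take $\Phi(z)=h(z,0)+q'(\lambda(z))$ and use (F1). ∎

We call a unitary *monomial* if it has the form $g|x\rangle=\zeta^{c_g(x)}|g\cdot x\rangle$. The following bound does not depend on $N$.

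**Lemma 9.** Let $E=A\iota$ with $A=T^vC_1$. Let $\mathcal S\subseteq G_E$ be a $2$-group of monomial unitaries that contains the Pauli group. If $g\in\mathcal S$ and the map $x\mapsto g\cdot x$ has degree at most two, then $\deg c_g\le8$.

*Proof.* The lifts of elements of $\mathcal S$ form a finite group. It contains the $2$-group generated by the operators $A(\sigma_p\otimes Z^b)A^\dagger$. Let $\tilde{\mathcal S}$ be a Sylow $2$-subgroup that contains these operators. A surjective homomorphism maps Sylow subgroups onto Sylow subgroups, so $g$ has a lift $\tilde g\in\tilde{\mathcal S}$.

A $2$-group acting on a nonzero binary vector space fixes a nonzero vector $w$. Repeating this on $w^\perp/\langle w\rangle$ shows that $\tilde{\mathcal S}$ preserves a Lagrangian $L$. Choose $C_0\in\mathsf{Cl}_N$ taking $L$ to $\mathcal Z$. By (F4),
$$
C_0\tilde gC_0^\dagger|z\rangle=\zeta^{\theta(z)}|m(z)\rangle,\qquad m\text{ affine},\quad\deg\theta\le2.
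$$

Apply Lemma 8 to the Choi state $2^{-n/2}\sum_x|x\rangle\otimes E|x\rangle$. Each of its stabilizing operators is a Pauli operator tensored with some $A(\sigma_p\otimes Z^b)A^\dagger$, so it preserves $\mathcal Z\oplus L$. Hence the nonzero entries of $C_0E$ are
$$
\langle z|C_0E|x\rangle=\kappa\,\zeta^{\Phi(x,z)},\qquad\deg\Phi\le4.
$$
Now compare amplitudes in $\tilde gE|x\rangle=\zeta^{c_g(x)}E|g\cdot x\rangle$. For every $z$ in the support of $C_0E|x\rangle$,
$$
c_g(x)=\theta(z)+\Phi(x,z)-\Phi(g\cdot x,m(z)).\tag{6}
$$

It remains to choose such a point $z=z(x)$ of low degree. The operators $\tilde X^x=A(X^x\otimes I)A^\dagger$ represent $\mathbb F_2^n$ inside $\tilde{\mathcal S}$. After conjugation by $C_0$, they act on basis labels by affine maps $m_x$, with linear parts $R_x$. Fix $z_0$ in the support of $C_0E|0^n\rangle$. Then $z(x)=m_x(z_0)$ lies in the support of $C_0E|x\rangle$.

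On Pauli labels, $\tilde X^a-1$ maps into $\mathcal Z$ and annihilates $\mathcal Z$. Thus $(\tilde X^a-1)(\tilde X^b-1)=0$ on labels. Since $R_a$ is dual to the action of $\tilde X^a$ on $L$, also $(R_a-1)(R_b-1)=0$. Consequently,
$$
\Delta_a\Delta_b\Delta_c\,z(x)=R_x(R_a-1)(R_b-1)\big(m_c(z_0)-z_0\big)=0.
$$
So $\deg z\le2$, and (6) and (F1) give $\deg c_g\le8$. ∎

*Proof of Corollary 3.* Let $BA$ be the circuit, and suppose that its first output qubit holds $f(x)$. Then $B^\dagger Z_1B$ is a lift of $g=D_{4f}$. This operator and the Pauli group generate a monomial $2$-group. Lemma 9 gives $\deg f\le8$. ∎

### C. The normal form

The group generated by the two Pauli groups of $M$ need not be a $2$-group. We reduce to that case by the usual transfer argument of group cohomology, which we write out.

**Lemma 10.** Suppose that $M|x\rangle=\zeta^{F(x)}|\pi(x)\rangle$ has $T$-depth two, and that $\pi,\pi^{-1}$ have degree at most two. Then $F=F_1+F_2\circ\pi$ with $\deg F_1,\deg F_2\le17$. In particular, $\deg F\le34$.

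*Proof.* Let $G$ be generated by the $\sigma_p$ and the $M^\dagger\sigma_qM$. It is monomial, and Lemma 6 places it in the finite group $G_E$.

On pairs $(x,x')$ with $x'=\pi(x)$, the operators $X^a$ and $M^\dagger X^aM$ act by
$$
(x,x')\mapsto(x+a,\ x'+\Delta_a\pi(x)),\qquad(x,x')\mapsto(x+\Delta_a\pi^{-1}(x'),\ x'+a).
$$
Both maps are affine, and the diagonal generators act trivially. So for each $g\in G$, the point $g\cdot x$ is an affine function of $(x,x')$. It has degree at most two as a function of $x$, and also as a function of $x'$.

Let $\mathcal L$ be the $\mathbb Z_8$-span of the functions $x\mapsto f(g\cdot x)$ with $g\in G$ and $\deg f\le8$. Every member of $\mathcal L$ has degree at most $16$ in $x$, and at most $16$ in $x'$.

Let $\mathcal S$ be a Sylow $2$-subgroup of $G$ containing the Pauli group. Let $g_1,\dots,g_\nu$ represent the cosets $\mathcal Sg$, so that $\nu$ is odd. The phases satisfy
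$$
c_{gh}(x)=c_g(h\cdot x)+c_h(x).
$$
By Lemma 9, $c_{sg}\equiv c_g\pmod{\mathcal L}$ for $s\in\mathcal S$. Put $\varphi=\sum_ic_{g_i}$. Right multiplication by $h\in G$ permutes the cosets, and hence
$$
\varphi(h\cdot x)-\varphi(x)\equiv-\nu\,c_h(x)\pmod{\mathcal L}.\tag{7}
$$

For $h=X^a$ we have $c_h=0$. So every $\Delta_a\varphi$ lies in $\mathcal L$, and $\deg\varphi\le17$.

For $h=M^\dagger X^aM$ we have $c_h(x)=F(x)-F(h\cdot x)$, and $h$ translates $x'$ by $a$. By (7), every first difference of $\Psi=(\nu F-\varphi)\circ\pi^{-1}$ has degree at most $16$. Thus $\deg\Psi\le17$.

Since $\nu$ is invertible modulo $8$, we conclude that $F=\nu^{-1}(\varphi+\Psi\circ\pi)$. ∎

*Proof of Theorem 2.* Apply Lemmas 6, 7 and 10, and set $g_i(y,x)=f_i(y,x)+F_i(x)$. ∎

## IV. Learning a frame

Throughout this section, $U$ has $T$-depth two.

### A. Bell sampling on eight registers

We first show that elements of $G$ cannot be very close to scalars.

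**Lemma 11.** If $g\in G$ is not a scalar, then $|\tau(g)|^2\le1-2^{-10}$.

*Proof.* Take a frame $(L_1,L_2)$. After a Clifford change of the input basis, we may assume that $L_1=\mathcal Z$.

Suppose that $g$ is diagonal, say $g=D_c$. Lemma 9, applied to the group generated by $g$ and the Pauli operators, gives $\deg c\le8$. For independent uniform $x,x'$, fact (F2) yields
$$
1-|\tau(g)|^2=\tfrac12\,\mathbb E\,\big|\zeta^{c(x)}-\zeta^{c(x')}\big|^2\ge\tfrac12(2-\sqrt2)\,2^{-8}\ge2^{-10}.
$$

Otherwise, $w=gZ^bg^\dagger Z^b\ne I$ for some $b$. Consider the group generated by scalars, the $P_p$ with $p\in L_1$, and the $Q_q$ with $q\in L_2$. It consists of Clifford operators, and $G$ normalizes it because the frame is closed. So $w$ is Clifford.

If $w$ is a scalar, then $w=-I$. If not, it commutes with at most half of the $\sigma_p$, and
$$
|\tau(w)|^2=4^{-n}\sum_p\tau(\sigma_pw\sigma_pw^\dagger)\le\tfrac12.
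$$
In both cases,
$$
2-\sqrt2\le\|w-I\|_2^2=\|gZ^b-Z^bg\|_2^2\le4\|g-\tau(g)I\|_2^2=4\big(1-|\tau(g)|^2\big).\qquad∎
$$

Let $\mathcal H$ be the $[8,4,4]$ extended Hamming code, ordered so that $11110000\in\mathcal H$. On eight registers of $n$ qubits, define
$$
|\Omega\rangle=\Big(\tfrac14\sum_{c\in\mathcal H}|c\rangle\Big)^{\otimes n},
$$
where the $j$th factor occupies the $j$th qubit of each register. The code is linear, self-dual and doubly even, so $C^{\otimes8}|\Omega\rangle=|\Omega\rangle$ for all $C\in\mathsf{Cl}_n$ [13].

The operators $\sigma_p^{\otimes8}$ commute and form a representation of $V$. Bell measurements on four pairs of registers measure all of them at once. We record the outcome as the vector $y\in V$ for which $\sigma_p^{\otimes8}$ takes the value $(-1)^{\langle p,y\rangle}$.

**Lemma 12.** Let $y,y'$ be independent outcomes of this measurement on $(U^\dagger)^{\otimes8}|\Omega\rangle$.

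1. If $p\in K_1$, then $\langle p,y+y'\rangle=0$ with certainty.
2. If $p\notin K_1$, then $\langle p,y+y'\rangle=1$ with probability at least $2^{-12}$.

The same holds for $K_2$ and the state $U^{\otimes8}|\Omega\rangle$.

*Proof.* Put $h=U\sigma_pU^\dagger$ and $\omega=\langle\Omega|h^{\otimes8}|\Omega\rangle\in\mathbb R$. The probability that $\langle p,y+y'\rangle=1$ is $(1-\omega^2)/2$. If $h$ is Clifford, then $\omega^2=1$.

Otherwise, for some $q$ the operator $h\sigma_qh=\sum_r\gamma_r\sigma_r$ is not a Pauli operator. Its coefficients are real, with $\sum_r\gamma_r^2=1$. Each $\gamma_r=\tau(Q_rP_pQ_qP_p)$ is the normalized trace of a nonscalar element of $G$. So Lemma 11 gives $\sum_r\gamma_r^4\le1-2^{-10}$.

The only nonzero codeword supported on the first four positions is $11110000$. Hence the expectation of $\sigma_{r_1}\otimes\cdots\otimes\sigma_{r_4}\otimes I$ in $|\Omega\rangle$ is one if all the $r_i$ agree, and zero otherwise. In particular, the projector $(I+\sigma_q^{\otimes4}\otimes I)/2$ fixes $|\Omega\rangle$. Therefore
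$$
\omega^2\le\Big\|\tfrac12(I+\sigma_q^{\otimes4}\otimes I)\,h^{\otimes8}|\Omega\rangle\Big\|^2=\tfrac12\Big(1+\sum_r\gamma_r^4\Big)\le1-2^{-11}.
$$
For $K_2$, apply the argument to $U^\dagger$. ∎

### B. Constructing a frame from the samples

The spaces $K_1,K_2$ can be much larger than a frame. We show that a frame can be grown inside them greedily. Operations on pairs are componentwise.

**Lemma 13.** If $Y$ and $Y'$ are closed, then so are $Y+Y'$ and $Y'\cap Y^\perp$. Every closed pair of isotropic subspaces is contained in a frame.

*Proof.* The claim about sums follows from (3). Let $p\in Y_1'\cap Y_1^\perp$ and $q\in Y_2$. Since $\beta_q(V)\subseteq Y_1$, we have $\beta_q(p)=0$. So $P_p$ and $Q_q$ commute up to a phase, and $\alpha_p(q)=0$. By (3), $\alpha_p(V)\subseteq Y_2^\perp$. The other component is symmetric.

If $Y$ is isotropic and $L$ is any frame, then $(L\cap Y^\perp)+Y$ is closed. By (1), it is a frame. ∎

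In particular, there is a largest closed pair $K^*$. We also need the Pauli operators common to both ends:
$$
J=\{(p,q):P_p\simeq Q_q\}.
$$
This is the graph of a linear isomorphism between
$$
J_1=\{p\in K_1:\alpha_p=0\}\quad\text{and}\quad J_2=\{q\in K_2:\beta_q=0\}.
$$
The pair $J^0=(J_1\cap J_1^\perp,\ J_2\cap J_2^\perp)$ is closed and isotropic.

**Lemma 14.** Given bases of $K_1,K_2$ and the maps $\alpha_p,\beta_q$ for their members, one can compute $K^*$ and $J^0$ in polynomial time.

*Proof.* Equation (3) gives $\alpha_p$ for every $p\in K_1$. We first show how to compute the subspace $\{p\in Y_1:\alpha_p(r)=0\}$, given $r\in V$ and $Y_1\subseteq K_1$.

Put $V_0=V$ and $V_{i+1}=\sum_p\alpha_p(V_i)$. This chain decreases strictly to zero, because the maps $1+\alpha_p$ form a $2$-group. On a subspace of $K_1$ where $\alpha_p(r)\in V_i$, the map $p\mapsto\alpha_p(r)\bmod V_{i+1}$ is linear by (3). Taking its kernel for $i=0,1,\dots$ gives the answer. The same procedure applies to $\beta$. It yields $J_1$ and $J_2$, and hence $J^0$.

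To find $K^*$, start with $Y=(K_1,K_2)$ and repeat
$$
Y_1\leftarrow\{p\in Y_1:\alpha_p(Y_2^\perp)=0\},\qquad Y_2\leftarrow\{q\in Y_2:\beta_q(Y_1^\perp)=0\}.
$$
Every closed pair stays inside $Y$. After at most $4n$ changes, $Y$ is itself closed. ∎

**Lemma 15.** Let $Y\supseteq J^0$ be a closed isotropic pair that is not a frame. From the data of Lemma 14, one can find a strictly larger closed isotropic pair in polynomial time.

*Proof.* We first turn the problem into one about modules. For $p\in K_1^*$ and $q\in K_2^*$, the two expressions for $P_pQ_qP_pQ_q$ show that
$$
(\beta_q(p),\alpha_p(q))\in J.\tag{8}
$$
Also $\alpha_p$ vanishes on $J_2$, so its image lies in $J_2^\perp$. Thus $\alpha_p(K_2^*)\subseteq J_2\cap J_2^\perp\subseteq Y_2$. It follows that the term $\alpha_p\alpha_{p'}$ in (3) vanishes modulo $Y_2$ for $p,p'\in K_1^*$. The same holds for $\beta$.

Put $\mathcal X_i=(K_i^*\cap Y_i^\perp)/Y_i$ and $\mathcal X=\mathcal X_1\oplus\mathcal X_2$, with the induced alternating form. By the preceding paragraph and Lemma 13, each $r\in V$ defines linear maps
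$$
a_r:\mathcal X_1\to\mathcal X_2,\quad p\mapsto\alpha_p(r),\qquad\quad b_r:\mathcal X_2\to\mathcal X_1,\quad q\mapsto\beta_q(r).
$$
They depend linearly on $r$. Extend them by zero, and regard $\mathcal X$ as a module for these maps and the two coordinate projections. Its submodules correspond to the closed pairs between $Y$ and $K^*\cap Y^\perp$. By Lemma 13, it has a nonzero isotropic submodule. We must find one.

The set of generators is closed under adjoints. Indeed, given $r$, choose $s$ such that $\langle s,p\rangle=\langle r,q\rangle$ for all $(p,q)\in J$. Then (3) and (8) give
$$
\langle a_rp,q\rangle=\langle r,\alpha_p(q)\rangle=\langle s,\beta_q(p)\rangle=\langle p,b_sq\rangle.
$$
Likewise, each $s$ has a matching $r$. Hence the orthogonal complement of a submodule is a submodule, and every simple submodule is either isotropic or nondegenerate.

A simple submodule for a given set of binary matrices can be found in polynomial time [19]. Find one. If it is isotropic, we are done. Otherwise split it off and continue in its orthogonal complement.

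If this never gives an isotropic submodule, we obtain an orthogonal decomposition $\mathcal X=\Sigma_1\oplus\cdots\oplus\Sigma_t$ into nondegenerate simple submodules. Two of them must be isomorphic. Otherwise they would be the only simple submodules of $\mathcal X$, and no nonzero isotropic submodule could exist.

Find an isomorphism $\theta:\Sigma_i\to\Sigma_j$, $i\ne j$, by solving linear equations. Its adjoint $\theta^*$ is also a module map. So $e=\theta^*\theta$ is a self-adjoint unit of $\operatorname{End}(\Sigma_i)$, which is a finite field, say of order $2^d$. The element $c=e^{2^{d-1}-1}$ is self-adjoint and satisfies $cec=1$. Thus $\theta c$ preserves the form. In characteristic two, its graph $\{x+\theta cx:x\in\Sigma_i\}$ is a nonzero isotropic submodule. ∎

> **Algorithm 1: Learning a frame**
>
> **Input:** Oracles for $U$ and $U^\dagger$, where $U$ has $T$-depth two, and $\delta>0$.
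> **Output:** A frame of $U$.
>
> 1. Draw $\lceil2^{12}(2n+\ln(2/\delta))\rceil$ vectors $y+y'$ as in Lemma 12. Take $K_1$ to be the orthogonal complement of their span. Find $K_2$ in the same way.
> 2. For $p$ in a basis of $K_1$ and $r$ in a basis of $V$, put $h=U\sigma_pU^\dagger$. Apply $h\sigma_rh\simeq\sigma_{r+\alpha_p(r)}$ to halves of $n$ Bell pairs, and read off $\alpha_p(r)$ by a Bell measurement. Find $\beta$ in the same way.
> 3. Compute $K^*$ and $Y=J^0$ by Lemma 14.
> 4. Enlarge $Y$ by Lemma 15 until it is a frame.

**Proposition 16.** Algorithm 1 returns a frame with probability at least $1-\delta$. It uses $O(n^2+\log(1/\delta))$ queries and time $\mathrm{poly}(n)\log(2/\delta)$.

*Proof.* By Lemma 12, a vector outside $K_i$ survives Step 1 with probability at most $e^{-2n}\delta/2$. Take a union bound over at most $2\cdot4^n$ vectors. The other steps succeed with certainty, and Step 4 has at most $2n$ rounds. ∎

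## V. Learning quantum circuits of $T$-depth two

> **Algorithm 2: Learning a circuit of $T$-depth two**
>
> **Input:** As in Algorithm 1.
> **Output:** A Clifford$+T$ circuit for $U$.
>
> 1. Run Algorithm 1. Choose $C_{\rm in},C_{\rm out}$ so that $U'=C_{\rm out}^\dagger UC_{\rm in}^\dagger$ has the frame $(\mathcal Z,\mathcal Z)$.
> 2. Measure $U'^\dagger Z_iU'|0^n\rangle$ for each $i$ to find the linear map $a$ in the proof of Lemma 7. Add CNOT circuits as in that proof, so that (4) holds.
> 3. Interpolate $\pi$ and $\pi^{-1}$ from the points of weight at most two.
> 4. Interpolate $f_1$ and $f_2$ from the points of weight at most three. Build the circuit $U_0$ of Example 2.
> 5. Interpolate $F-F(0)$ from the points of weight at most $34$.
> 6. Output $C_{\rm out}\,U_0\,(I\otimes D_{F-F(0)})\,C_{\rm in}$.

*Proof of Theorem 1.* Suppose that Algorithm 1 succeeds. Lemmas 7 and 10 apply to the frame it returns, so the interpolations are valid and the output equals $U$ up to a phase. We show that each required value can be obtained with certainty from $O(1)$ queries.

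For Step 3, measuring the last $n-k$ qubits of $U'|0^k,x\rangle$ gives $\pi(x)$. Using $U'^\dagger$ gives $\pi^{-1}$.

For Step 4, let $X^y,Z^y$ act on the first $k$ qubits. By (5), the operator $X^yU'Z^yU'^\dagger$ is diagonal. The state
$$
U'|0^k,x\rangle\ \propto\ \sum_{y'}\zeta^{f_2(y',\pi(x))}|y',\pi(x)\rangle
$$
is fixed by $U'Z^yU'^\dagger$. Hence the diagonal entry at $(0^k,x')$ is $\zeta^{f_2(y,x')}$. Similarly, the entry of $X^yU'^\dagger Z^yU'$ at $(0^k,x)$ is $\zeta^{-f_1(y,x)}$. To control these operators, it suffices to control their Pauli factors. Three-bit phase estimation then reads the entries exactly.

For Step 5, observe that $U_0^\dagger U'=I\otimes D_F$. Start the data in $|0^n\rangle$, and conjugate this operator by $X^x$ controlled on one extra qubit. That qubit undergoes $\operatorname{diag}(1,\zeta^{F(x)-F(0)})$ up to a phase, and phase estimation applies again.

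The algorithm thus uses $O(n^{34}+\log(1/\delta))$ queries and runs in the stated time. To implement $D_{F-F(0)}$, compute its monomials in parallel by Toffoli trees on copies of the input bits, apply powers of $T$, and uncompute. The degree is bounded, so this circuit has polynomial size and constant $T$-depth. ∎

**Remark.** Only Step 5 has a large exponent, since the other steps use $O(n^3+\log(1/\delta))$ queries. One can instead try degrees $1,2,\dots$ and test each candidate at $O(\log(2/\delta))$ random points, using (F2). The exponent of Step 5 is then the actual degree of $F$.

The ancillas need not be returned to $|0\rangle$, provided that the circuit still acts unitarily on the data.

**Corollary 17.** Suppose that a circuit $W=BA$ with two $T$ stages satisfies $W\iota|\psi\rangle=U|\psi\rangle\otimes|\chi\rangle$ for all $|\psi\rangle$, where $|\chi\rangle$ is a fixed unknown state. From queries to $U$ and $U^\dagger$, one can find a circuit that implements the channel of $U$ exactly once its ancillas are discarded. This takes time $\mathrm{poly}(n)\log(2/\delta)$ and succeeds with probability at least $1-\delta$.

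*Proof.* The operator $W^\dagger(\sigma_q\otimes I)W=A^\dagger\tilde Q_qA$ has two $T$ stages, and it implements $Q_q$ with clean ancillas. Use Theorem 1, with error $\delta/(2n)$, to learn $Q_q$ for each $\sigma_q\in\{X_j,Z_j\}$.

Each learned circuit implements $\zeta^tQ_q$ for some $t$, because both operators have entries in $\mathbb Z[\zeta,\frac12]$. Phase estimation on the square of this known circuit gives $\zeta^{2t}$. We therefore obtain circuits, and controlled circuits, for $\pm Q_q$. Whatever the signs are, these operators equal $\hat U^\dagger\sigma_q\hat U$, where $\hat U=\sigma_uU$ for a single label $u$.

We now use the sewing construction of [20], [6]. A swap of two $n$-qubit registers is a product of $3n$ CNOT gates. Each of them applies $X_j$ or $Z_j$ to the first register, controlled by a qubit of the second in the $Z$ or $X$ basis. Substitute the learned operators for $X_j,Z_j$, and follow with an ordinary swap. This gives
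$$
\mathrm{SWAP}\,(\hat U^\dagger\otimes I)\,\mathrm{SWAP}\,(\hat U\otimes I)=\hat U\otimes\hat U^\dagger.
$$
Treat the second register as an ancilla. Finally, identify $\hat UU^\dagger=\sigma_u$ by a Bell measurement, and undo it. ∎

## VI. Discussions

Unitaries of $T$-depth two are learnable in polynomial time from forward and inverse queries, regardless of the size of the circuit behind them. By [10], under the cryptographic assumption mentioned in Section I, this fails at some larger constant $T$-depth. We do not know where it first fails. At $T$-depth three the two Pauli groups need not lift to a common Clifford group, and our arguments do not apply.

Two aspects of Theorem 1 could be improved. The first is its use of $U^\dagger$, which the algorithms of [1] avoid. The second is the degree bound. Degree four is attainable in Corollary 3, while our bound is eight, and the transfer argument loses more. An exact description of the attainable phases $F$ would reduce the running time, and might allow the learned circuit to have $T$-depth two.

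Our results concern unitaries, for which the learner chooses the inputs. They do not decide whether all $T$-depth one *states*, without the rank condition of [1], can be learned efficiently from copies alone.
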